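# Convergence Rates for Continuous Additive Functionals of Discrete Distributions: A Kraft Inequality for Effective Sample Sizes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $F(P)=\sum_i f_i(p(i))$, with continuous $f_i$, be a functional of an unknown distribution on a countably infinite alphabet, to be estimated from $n$ i.i.d. observations. The distribution ranges over a class defined by the finiteness of a concave additive cost, such as the class of all distributions or that of distributions with a finite information moment. For every sequence $a_n\downarrow0$ with $\sqrt n\,a_n$ nondecreasing, we give a necessary and sufficient condition for some estimator to have error of order $a_n$ at every distribution in the class. The main term in the condition is a plug-in bias in which symbol $i$ receives $n\ell_i$ observations, where the multipliers $\ell_i$ satisfy a Kraft inequality. When the $f_i$ are locally Lipschitz away from zero, we also characterize the rates of the plug-in estimate. In that case, whenever any estimator attains $a_n$, the plug-in estimate attains $a_{\lfloor n/\log n\rfloor}$. Applications include a smoothness criterion for root-$n$ estimation of $\sum_i f(p(i))$ and the optimal rate for the $L^1$ distance to an arbitrary known distribution.

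**Key Words:** Additive functionals; universal rates; individual lower bounds; plug-in estimates; effective sample size.

## 1 Introduction

Let $X_1,X_2,\ldots$ be i.i.d. with an unknown distribution $P=\{p(i)\}$ on $\mathcal X=\{1,2,\ldots\}$, and consider the additive functional

$$F(P)=\sum_{i\in\mathcal X}f_i(p(i)).$$

A sequence $\{a_n\}$ is *universal* for $F$ on a class $\mathcal D$ if there are estimators $F_n=F_n(X_1,\ldots,X_n)$ such that

$$F_n-F(P)=O_P(a_n)\qquad\text{for every }P\in\mathcal D .$$

We then say that $\{F_n\}$ *attains* $\{a_n\}$. The implied constants may depend on $P$. The plug-in estimate is $\widehat F_n=F(p_n)$, where $p_n$ is the empirical distribution.

Antos and Kontoyiannis [1] asked under what conditions universal rates can be obtained. They showed that none exists for the entropy on its natural domain, while integer power sums can be estimated at rate $n^{-1/2}$. Here we address the general quantitative question: given the functional, the class and the rate, is that rate universal?

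We answer it for all continuous $f_i$, for all classes defined by a concave additive cost, and for all $a_n\downarrow0$ with $\sqrt n\,a_n$ nondecreasing. Apart from a regularity condition on each single $f_i$, there are exactly two obstructions. One is the change in $F$ between distributions that $n$ observations cannot separate. The other is the largest bias that results when each $p(i)$ is replaced by an unbiased estimate as accurate as a frequency computed from $n\ell_i$ observations. The multipliers $\ell_i\ge1$ range over the solutions of

$$\sum_i\min\{1,np(i)\}\,e^{-\ell_i}\le1 .$$

Up to a constant factor, $\min\{1,np(i)\}$ is the probability that $i$ appears in the sample. So this is Kraft's inequality, imposed on average on the observed symbols. The plug-in estimate obeys the same criterion with $\ell_i\equiv1$, provided the $f_i$ are locally Lipschitz on $(0,1]$. Under that proviso we obtain the following consequences.

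**A limit on the possible gain.** If any estimator attains $a_n$, the plug-in estimate attains $a_{\lfloor n/\log n\rfloor}$. The logarithm cannot be improved.

**Root-$n$ estimation.** Suppose $f(x)=O(x)$. The functional $\sum_i f(p(i))$ can be estimated at rate $n^{-1/2}$ at every distribution if and only if $f$ is Lipschitz and

$$|f(x+h)-2f(x)+f(x-h)|\le Ch\sqrt{x\log(1/x)},\qquad 0<h\le x\le1/2 .$$

**Distance to a known distribution.** Suppose $q(1)\ge q(2)\ge\cdots$. The distance $\|P-Q\|_1$ can be estimated at rate $n^{-1/2}$ at every $P$ if and only if $\sum_i\sqrt{q(i)/\log(i+1)}<\infty$. The plug-in estimate does so if and only if $\sum_i\sqrt{q(i)}<\infty$.

Most work since [1] concerns minimax risk on large finite alphabets. Valiant and Valiant [16] found logarithmic gains over the plug-in estimate. Sharp rates were obtained for entropy and power sums in [18] and [11], and for the $L^1$ distance in [10]. Hao and Orlitsky [9] showed for a broad family of functionals that $n$ observations can match the plug-in estimate with $n\log n$, up to an additive error. The plug-in bias was analyzed through approximation theory in [12].

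The two closest general results are the following. Fukuchi and Sakuma [8] determine minimax rates for $\sum_i f(p(i))$ when a derivative of $f$ grows like a power at zero. Polyanskiy and Wu [15] express the minimax risk of separable functionals through a $\chi^2$ modulus over pairs of mixing distributions, up to a term of parametric order. Our criterion is stated directly in terms of the $f_i$, assumes no derivatives, and includes the parametric rate. It also concerns fixed distributions. A minimax lower bound does not by itself exclude a universal rate, since the difficult distribution may change with $n$.

Several ingredients are borrowed. Unbiased estimation of an analytic approximation, with a lower bound from two nearly indistinguishable mixtures, goes back to [13] and [4]. The first obstruction above is a Hellinger modulus in the sense of [7]. We recover smoothness from approximation by Bernstein's telescoping argument [6] and the iteration of Berens and Lorentz [3]. What joins these ingredients here is a smoothing operator built from radial convolution in $\mathbb R^4$, which respects every concave cost at once.

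Section 2 states the two main theorems. Sections 3 and 4 prove the criterion for general estimators, Section 5 treats the plug-in estimate, and Section 6 contains the applications. Four auxiliary lemmas are proved in the Appendix. All logarithms are natural.

## 2 Characterization of Universal Rates

We make two standing assumptions.

**(A1)** The functions $c_i:[0,\infty)\to[0,\infty)$ are continuous and concave, with $c_i(0)=0$ and $c_i(x)\ge x$. For a nonnegative vector $x$ put $c(x)=\sum_i c_i(x_i)$. The class is $\mathcal D=\{P:c(P)<\infty\}$.

**(A2)** Each $f_i:[0,1]\to\mathbb R$ is continuous, $f_i(0)=0$, and $\sum_i|f_i(p(i))|<\infty$ for all $P\in\mathcal D$.

The choice $c_i(x)=x$ gives all distributions. Other choices give the classes $\mathbf E X_1^r<\infty$, $\sum_i p(i)^s<\infty$ and $\mathbf E\log^r(1/p(X_1))<\infty$.

By a *rate* we always mean a positive nonincreasing sequence $a_n\to0$ with $\sqrt n\,a_n$ nondecreasing. Thus $a_m\le a_n\sqrt{n/m}$ for $m\le n$. Every positive sequence $b_n\to0$ is dominated by a rate, namely $\sup_m b_m\min\{1,\sqrt{m/n}\}$.

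A bounded function $f$ is *$a$-continuous* on $E\subset[0,1]$ if

$$\sup\{|f(x)-f(y)|:\ x,y\in E,\ |x-y|\le n^{-1/2}\}=O(a_n).$$

Equivalently, $|f(x)-f(y)|\le Ca_n(1+\sqrt n\,|x-y|)$ for all $n$ and all $x,y\in E$. It is *piecewise $a$-continuous* if $[0,1]$ is a countable union of closed sets on each of which it is $a$-continuous. This holds for every rate when $f$ is locally Lipschitz on $(0,1]$.

The remaining conditions concern only the tail of $F$. A *cutoff* is a pair $(K,\delta)$ with $K\ge0$ an integer and $0<\delta\le1$. Set $d_i=0$ for $i\le K$, define $d_i$ by $c_i(d_i)=\delta$ for $i>K$, and let

$$g_i(y)=f_i(\min\{y,d_i\}),\quad y\ge0,\qquad\qquad G(x)=\sum_i g_i(x_i).$$

For each $P\in\mathcal D$, the series $F(P)$ and $G(P)$ differ in only finitely many terms. Let $\mathcal T$ be the set of finitely supported vectors $x\ge0$ with $c(x)\le\delta$ and $x_i=0$ for $i\le K$.

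For a function $\varphi$ on $[0,\infty)$ define

$$J(\varphi;x,m)=\sup\big\{|\mathbf E\varphi(\xi)-\varphi(x)|:\ \xi\ge0,\ \mathbf E\xi=x,\ \mathbf{Var}\,\xi\le x/m\big\},$$

and write $J_i(x,m)=J(g_i;x,m)$. Mixing $\xi$ with the constant $x$ shows that

$$J(\varphi;x,Rm)\le J(\varphi;x,m)\le R\,J(\varphi;x,Rm),\qquad R\ge1.\tag{1}$$

The three quantities associated with a cutoff are

$$\begin{aligned}
V_n&=\sup\Big\{\sum_i|g_i(x_i)-g_i(y_i)|:\ x,y\in\mathcal T,\ \sum_i(\sqrt{x_i}-\sqrt{y_i})^2\le\frac1n\Big\},\\
B_n&=\sup\Big\{\sum_iJ_i(x_i,n\ell_i):\ x\in\mathcal T,\ \ell_i\ge1,\ \sum_i\min\{1,nx_i\}e^{-\ell_i}\le1\Big\},\\
B_n^0&=\sup\Big\{\sum_iJ_i(x_i,n):\ x\in\mathcal T\Big\}.
\end{aligned}$$

**Theorem 1** *Assume (A1) and (A2), and let $\{a_n\}$ be a rate. The following are equivalent.*

*(a) The rate $\{a_n\}$ is universal for $F$ on $\mathcal D$.*

*(b) There are estimators with $\mathbf E\{(F_n-F(P))^2\}=O(a_n^2)$ for every $P\in\mathcal D$.*

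*(c) Every $f_i$ is piecewise $a$-continuous, and $V_n+B_n=O(a_n)$ for some cutoff.*

**Theorem 2** *Assume in addition that every $f_i$ is locally Lipschitz on $(0,1]$. For every cutoff and every $P\in\mathcal D$,*

$$\widehat F_n-F(P)=O_P\big(n^{-1/2}+V_n+B_n^0\big).\tag{2}$$

*The plug-in estimate attains a rate $\{a_n\}$ on $\mathcal D$ if and only if $V_n+B_n^0=O(a_n)$ for some cutoff.*

**Corollary 1** *Under the assumptions of Theorem 2, if some sequence of estimators attains a rate $\{a_n\}$ on $\mathcal D$, then $\widehat F_n-F(P)=O_P(a_{\lfloor n/\log n\rfloor})$ for every $P\in\mathcal D$.*

PROOF. Take the cutoff given by Theorem 1. Let $n\ge3$ and $n'=\lfloor n/\log n\rfloor$. The constant multipliers $\ell_i=n/n'\ge\log n$ satisfy the Kraft inequality at sample size $n'$ for every $x\in\mathcal T$. Hence $B_n^0\le B_{n'}$. Since also $V_n\le V_{n'}$, the claim follows from (2). □

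## 3 Construction of the Estimates

In this section $C$ denotes constants that depend at most on $\delta$. A *system of weights* is a family $w_i=u_i+c_i$, where the $u_i\ge0$ are constants with $\sum_i u_i\le1$. A convex combination of two systems is again a system, and $\sum_i w_i(x_i)\le1+c(x)$. Every nonnegative concave $w$ on $[0,\infty)$ satisfies

$$w(y)\le w(x)\max\{1,y/x\},\qquad\mathbf Ew(\xi)\le w(\mathbf E\xi).\tag{3}$$

The first two lemmas turn bounds on sums into bounds on single terms.

**Lemma 1** *For $i>K$ let $h_i,b_i$ be nonnegative functions on a set $\Theta$, and let $0<\eta\le1$. Suppose that $h_i\le L$ everywhere, and that $\sum_{i\in S}h_i(\theta_i)\le L$ whenever $S$ is finite and $\sum_{i\in S}b_i(\theta_i)\le\eta$. Then there are $u_i\ge0$ with $\sum_i u_i\le1$ and $h_i\le(2L/\eta)(u_i+b_i)$.*

**Lemma 2** *(i) For all $x,y\ge0$, $|g_i(y)-g_i(x)|\le V_n(1+\sqrt n\,|\sqrt y-\sqrt x|)$. Consequently $J_i(x,m)\le2V_n$ for $m\ge n$.*

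*(ii) There is a system of weights with $|g_i|\le CV_1w_i$.*

*(iii) For each $n$ there is a system of weights such that, for $x>0$ and $y\ge0$,*

$$(g_i(y)-g_i(x))^2\le CV_n^2\,w_i(x)\Big[1+\frac yx+\frac{n(y-x)^2}{x}\Big].$$

Let $\mathcal C$ be the space of continuous functions on $[0,\infty)$ that vanish at zero and grow at most linearly. The next lemma is the main tool for both the upper and the lower bound.

**Lemma 3** *There are linear operators $S_m:\mathcal C\to\mathcal C$, $m>0$, and absolute constants $\kappa,A,C_0\ge1$, such that every $S_m\varphi$ extends to an entire function and the following hold. Here $x>0$ and $N$ is Poisson with mean $nx$.*

*(i) There are random variables $\xi^\pm\ge0$, with mean $x$, variance at most $Cx/m$ and laws not depending on $\varphi$, such that*

$$\varphi(x)-S_m\varphi(x)=\kappa\,[\mathbf E\varphi(\xi^+)-\mathbf E\varphi(\xi^-)].$$

*In particular, $S_m$ fixes the identity function and $|\varphi(x)-S_m\varphi(x)|\le CJ(\varphi;x,m)$.*

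*(ii) $S_{m'}S_m=S_m$ for $m'\ge4m$. If $|\varphi|\le w$ with $w$ concave, then $|x(S_m\varphi)''(x)|\le Cm\,w(x)$.*

*(iii) If $|\psi|\le1$ and $\Psi(x)=\mathbf E\psi(N)-\psi(0)$, then for all $\ell\ge1$,*

$$|\Psi(x)-S_{An\ell}\Psi(x)|\le\min\{1,nx\}e^{-\ell}.$$

*(iv) Let $m\ge n$ and $\Phi(x)=S_m\varphi(x)=\sum_{j\ge1}\alpha_jx^j$. The statistic*

$$\Phi^*(N)=\sum_{j\ge1}\alpha_j\,n^{-j}N(N-1)\cdots(N-j+1)$$

*has mean $\Phi(x)$. Moreover $\mathbf E\{\Phi^*(N)^2\}\le e^{C_0m/n}\,\mathbf E\{\varphi(\xi)^2\}$ for some $\xi\ge0$ with mean $x$ and variance at most $Cx/n$.*

We first estimate $G$ from two Poissonized samples. No regularity in $n$ is needed for this step.

**Proposition 1** *Let $N_i,N_i'$, $i\in\mathcal X$, be independent Poisson variables with means $np(i)$. If $\epsilon=V_n+B_n$ is finite, there is an estimator $G_n$ such that*

$$\mathbf E\{(G_n-G(P))^2\}\le C\epsilon^2(1+c(P))^2\qquad\text{for all }P\in\mathcal D .$$

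PROOF. Apply Lemma 1 with $\theta=(x,\ell)$, $h_i=J_i(x,n\ell)$, $b_i=c_i(x)+\min\{1,nx\}e^{-\ell}$ and $\eta=\delta$. Lemma 2(i) bounds the single terms. We obtain weights with

$$J_i(x,n\ell)\le C\epsilon\big[w_i(x)+\min\{1,nx\}e^{-\ell}\big],\qquad x\ge0,\ \ell\ge1.\tag{4}$$

After averaging two systems, Lemma 2(iii) holds with the same weights. We also have

$$J_i(x,n)\le C\epsilon\,w_i(x)^{2/3}.\tag{5}$$

For $0<w_i(x)<1$ this follows from (1) and (4) with $\ell=1+\log(1/w_i(x))$. For $w_i(x)\ge1$ it follows from Lemma 2(i).

Use the second sample to define

$$\widehat w_i=w_i\Big(\frac{N_i'+1}{n}\Big),\qquad\ell_i=1+\log^+\frac1{\widehat w_i},\qquad m_i=n\Big(1+\frac{\ell_i-1}{12C_0}\Big),$$

and set

$$G_n=\sum_i(S_{m_i}g_i)^*(N_i).$$

Only symbols with $N_i>0$ contribute. We bound the bias and variance conditionally on the second sample. The bounds hold for all partial sums, so Fatou's lemma gives the result for the full sum.

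*Bias.* Since $m_i\ge n\ell_i/(12C_0)$, Lemma 3(i), (1) and (4) bound the conditional bias by

$$C\epsilon\,[1+c(P)+Y],\qquad Y=\sum_i\min\{1,np(i)\}e^{-\ell_i}.$$

We have $e^{-\ell_i}\le\widehat w_i$, so (3) gives

$$\mathbf EY\le\sum_i\min\{1,np(i)\}\,w_i(p(i)+1/n)\le2\sum_iw_i(p(i)).$$

The terms of $Y$ are independent and lie in $[0,1]$. Therefore $\mathbf EY^2\le(\mathbf EY)^2+\mathbf EY\le C(1+c(P))^2$.

*Variance.* Fix $i$ with $x=p(i)>0$ and drop the index. Write $S_mg=S_ng+\varphi$. It suffices to show that each part has expected conditional variance at most $C\epsilon^2w(x)$.

By Lemma 2(iii), every $\xi$ as in Lemma 3(iv) satisfies

$$\mathbf E\{(g(\xi)-g(x))^2\}\le C\epsilon^2w(x),\qquad g(x)^2\le C\epsilon^2w(x)(1+nx).\tag{6}$$

If $nx\le1$, Lemma 3(iv) now gives the required bound for $(S_ng)^*(N)$. If $nx>1$, apply Lemma 3(iv) instead to

$$g(y)-\frac{y\,g(x)}x=[g(y)-g(x)]-g(x)\frac{y-x}{x}.$$

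The subtracted linear function corresponds to the statistic $Ng(x)/(nx)$, which has variance $g(x)^2/(nx)$. By (6), both contributions are at most $C\epsilon^2w(x)$.

The second part $\varphi=S_mg-S_ng$ vanishes when $\widehat w\ge1$. Otherwise $\varphi=S_{4m}\varphi$, and $|\varphi|\le C\epsilon w^{2/3}$ by Lemma 3(i) and (5). Put $x'=x+1/n$. By (3),

$$\mathbf E\{w(\xi)^{4/3}\}\le w(x)w(x')^{1/3}\,\mathbf E\{(1+\xi/x)(1+\xi/x')\}\le Cw(x)w(x')^{1/3}.$$

Since $e^{4C_0m/n}=e^{4C_0}\widehat w^{-1/3}$, the conditional second moment of $\varphi^*(N)$ is at most

$$C\epsilon^2w(x)\,\big(w(x')/\widehat w\big)^{1/3}.$$

Finally, $\mathbf E\{w(x')/\widehat w\}\le1+\mathbf E\{(nx+1)/(N'+1)\}\le3$, and Jensen's inequality completes the proof. □

PROOF OF THEOREM 1, (c) ⇒ (b). Draw two independent Poisson sample sizes with mean $\lfloor n/4\rfloor$. If their sum is at most $n$, apply Proposition 1 to disjoint parts of the sample. Otherwise report zero, which happens with probability at most $e^{-n/6}$. This estimates $G(P)$ with mean squared error $O(a_n^2)$. Averaging over the auxiliary randomness does not increase that error.

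It remains to estimate $\sum_i h_i(p(i))$, where $h_i=f_i-g_i$. Each $h_i$ vanishes on $[0,d_i]$ and is piecewise $a$-continuous, say on closed sets $E_{i,1},E_{i,2},\ldots$. Take the first of these sets within distance $n^{-1/3}$ of $p_n(i)$, and let $\widetilde p(i)$ be a point of it nearest to $p_n(i)$. Sum $h_i(\widetilde p(i))$ over the symbols with

$$p_n(i)\ge\max\{d_i/2,\ 2n^{-1/3}\},$$

and truncate the result to $[-n,n]$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [14], the event $\sup_i|p_n(i)-p(i)|\le n^{-1/3}$ fails with probability at most $2e^{-n^{1/3}/2}$. On this event the selected symbols belong to the finite set $\{i:p(i)\ge d_i/4\}$. For large $n$ they include all $i$ with $p(i)>d_i$.

Also for large $n$, the closed set chosen for a selected symbol is the first one containing $p(i)$. Hence $|\widetilde p(i)-p(i)|\le2|p_n(i)-p(i)|$, and the error for that symbol is $O(a_n)(1+\sqrt n\,|p_n(i)-p(i)|)$. The total mean squared error is therefore $O(a_n^2)$. □

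The implication (b) ⇒ (a) is immediate.

## 4 Lower Bounds

From here on, $C$ may also depend on the functional, the class, the rate and the given estimators. It never depends on $n$, $i$, $x$ or $\ell$. We need one more elementary fact.

**Lemma 4** *Let $w\ge0$ be concave on $[0,\infty)$ and let $\varphi\in\mathcal C$. If $|\varphi|\le w$, then $J(\varphi;x,m)\le2w(x)$. If $|y\varphi''(y)|\le w(y)$ for all $y>0$, then $J(\varphi;x,m)\le2w(x)/m$.*

PROOF OF THEOREM 1, (a) ⇒ (c). Suppose that $\{F_n\}$ attains $\{a_n\}$.

*Step 1: Uniformity on a ball.* The sets

$$\mathcal D_M=\big\{P\in\mathcal D:\ \mathbf P\{|F_n-F(P)|>Ma_n\}\le1/100\text{ for all }n\big\},\qquad M=1,2,\ldots,$$

increase to $\mathcal D$. The total variation distance between $P^n$ and $Q^n$ is at most $\sqrt n\,\|\sqrt P-\sqrt Q\|_2$. Hence

$$|F(P)-F(Q)|\le2Ma_n\quad\text{if }P,Q\in\mathcal D_M\text{ and }\|\sqrt P-\sqrt Q\|_2^2\le\frac1{4n}.\tag{7}$$

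Each $\mathcal D_M$ is closed in $\mathcal D$ under $\ell^1$ convergence. Indeed, let $P_j\in\mathcal D_M$ converge to $P\in\mathcal D$. Applying (7) with a larger $M$ gives $F(P_j)\to F(P)$, and then Fatou's lemma gives $P\in\mathcal D_M$.

The $c_i$ are increasing and subadditive, so $\sum_i c_i(|p(i)-q(i)|)$ is a metric on $\mathcal D$. It dominates the $\ell^1$ metric and is complete by Fatou's lemma. Finitely supported distributions with at least three atoms are dense. By Baire's theorem, some $\mathcal D_M$ contains a ball about such a distribution $P_0$.

For each atom $i$ of $P_0$, the function $f_i$ is $a$-continuous near $p_0(i)$. To see this, take two other atoms $j,l$ and write $e_i$ for the unit mass at $i$. Apply (7) to

$$P_0+s(e_i-e_l)\qquad\text{and}\qquad P_0+s(e_i-e_l)+h(e_i-e_j).$$

For a small fixed $\eta>0$, all large $n$, all $|s|\le\eta$ and all $0<h\le n^{-1/2}$, we get

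$$|f_i(p_0(i)+s+h)-f_i(p_0(i)+s)-\lambda_h|\le Ca_n,$$

where $\lambda_h$ does not depend on $s$. Averaging over $s=0,h,\ldots,\lfloor\eta/h\rfloor h$ gives $|\lambda_h|\le Ca_n+2\|f_i\|_\infty h/\eta\le C'a_n$. This proves the claim.

Now choose $K$ beyond the support of $P_0$. Choose $\delta\le1/100$ so small that

$$P_x=(1-|x|)P_0+x\in\mathcal D_M\quad\text{for all }x\in\mathcal T,\qquad|x|=\sum_ix_i,\tag{8}$$

and that $s\mapsto\sum_i f_i((1-s)p_0(i))$ is $a$-continuous on $[0,\delta]$. This is the cutoff we use.

*Step 2: Poisson observations.* Under $P_x$, estimate $|x|$ by the fraction of observations exceeding $K$, truncated at $\delta$. Substitute this estimate into $\sum_i f_i((1-s)p_0(i))$ and subtract the result from $F_n$. By Chebyshev's inequality, this estimates $G(x)$ to within $Ca_n$ with probability at least $98/100$.

Given the counts of the symbols $i>K$, the whole sample can be simulated without knowing $x$. Those counts are within total variation $|x|\le\delta$ of independent Poisson variables $N_i$ with means $nx_i$. This is because the conditional laws given the total agree, and $d_{\rm TV}(\mathrm{Bin}(n,s),\mathrm{Poi}(ns))\le s$ by [2]. Thus there are randomized functions $T_n$ of $(N_i)$ with

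$$\mathbf P\{|T_n-G(x)|>Ca_n\}\le1/20\qquad\text{for all }x\in\mathcal T,\ n\ge1.\tag{9}$$

*Step 3: The bound on $V_n$ and piecewise continuity.* If $\|\sqrt x-\sqrt y\|_2^2\le1/n$, the two Poisson laws are within total variation $\sqrt{1-e^{-1}}<9/10$. Hence (9) gives $|G(x)-G(y)|\le Ca_n$ for such $x,y\in\mathcal T$. Apply this separately to the coordinates where $g_i(x_i)-g_i(y_i)$ is positive and to those where it is negative, setting the others to zero. We obtain $V_n\le Ca_n$ for all $n$.

Next fix any $i$ and any $t_0\in(0,1)$. Take $j>K$ with $j\ne i$, and $y_0\in(0,d_j)$ with $t_0+y_0<1$. For $t$ in a small closed interval about $t_0$, let $P^{(t)}$ give mass $t$ to $i$, mass $t_0+y_0-t$ to $j$, and the remainder to a third symbol.

The closed sets $\{t:P^{(t)}\in\mathcal D_{M'}\}$, $M'\ge1$, cover this interval. By (7), $F(P^{(t)})$ is $a$-continuous on each of them. The function $f_j$ is $a$-continuous near $y_0$ by Lemma 2(i), so $f_i$ is $a$-continuous on each of these sets. Countably many such intervals, together with $\{0\}$ and $\{1\}$, cover $[0,1]$. Hence $f_i$ is piecewise $a$-continuous.

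*Step 4: Approximation by the smoothing operators.* We claim that for each $n$ there are weights $w_i^{(n)}$ such that, for all $x\ge0$ and $\ell\ge1$,

$$|g_i(x)-S_{An\ell}\,g_i(x)|\le Ca_n\big[w_i^{(n)}(x)+\min\{1,nx\}e^{-\ell}\big].\tag{10}$$

The left side is at most $Ca_n$ by Lemmas 3(i) and 2(i). By Lemma 1 it therefore suffices to prove

$$D:=\sum_i|g_i(x_i)-S_{An\ell_i}g_i(x_i)|\le Ca_n$$

for every finite family of pairs $(x_i,\ell_i)$, with $i>K$ and $x_i>0$, that satisfies

$$\sum_i\big[c_i(x_i)+\min\{1,nx_i\}e^{-\ell_i}\big]\le\delta/10 .$$

Take $\xi_i^\pm$ from Lemma 3(i) with $x=x_i$ and $m=An\ell_i$, independently over $i$. Interchange the two where necessary so that $\mathbf Eg_i(\xi_i^+)\ge\mathbf Eg_i(\xi_i^-)$. The random vectors $\xi^\pm$ have three properties:

1. $\mathbf EG(\xi^+)-\mathbf EG(\xi^-)=D/\kappa$.
2. $\mathbf Ec(\xi^\pm)\le\delta/10$ by concavity, so $\xi^\pm\in\mathcal T$ with probability at least $9/10$.
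3. $\mathbf{Var}\,G(\xi^\pm)\le Ca_n^2$, by Lemma 2(iii) and Step 3.

Generate Poisson counts with random means $n\xi_i^\pm$. By (9) and properties 2 and 3, $T_n$ is within $C'a_n$ of $\mathbf EG(\xi^\pm)$ with probability at least $4/5$. By Lemma 3(i) and (iii), the two laws of the counts are within total variation

$$\sum_i\min\{1,nx_i\}e^{-\ell_i}\le1/10 .$$

The two intervals of radius $C'a_n$ must therefore intersect. Hence $D\le2\kappa C'a_n$, which proves (10).

*Step 5: The bound on $B_n$.* Fix $n$, and fix $x$ and $(\ell_i)$ as in the definition of $B_n$. Let $t$ be the largest integer with $4^t\le n$. Put $g_i^s=S_{A4^s\ell_i}g_i$ for $0\le s\le t$, and $g_i^{-1}=0$. Then

$$g_i=(g_i-g_i^t)+\sum_{s=0}^t\varphi_i^s,\qquad\varphi_i^s=g_i^s-g_i^{s-1}.$$

By (10) and Lemma 2(ii), there is for each $s$ a system of weights $w_i^s$ such that

$$|\varphi_i^s|+|g_i-g_i^s|\le Ca_{4^s}W_i^s,\qquad W_i^s(y)=w_i^s(y)+\min\{1,ny\}e^{-\ell_i}.$$

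The $W_i^s$ are concave, and $\sum_iW_i^s(x_i)\le3$. Since $\varphi_i^s$ is fixed by $S_{A4^{s+1}\ell_i}$, Lemma 3(ii) gives

$$|y(\varphi_i^s)''(y)|\le C4^s\ell_i\,a_{4^s}W_i^s(y).$$

In Lemma 4 with $m=n\ell_i$, the factor $\ell_i$ cancels. Summing over $i$ and $s$,

$$\sum_iJ_i(x_i,n\ell_i)\le Ca_{4^t}+C\sum_{s=0}^t\frac{4^s}{n}a_{4^s}\le Ca_n\Big(2+\sum_{s=0}^t\frac{2^s}{\sqrt n}\Big)\le4Ca_n.\qquad\square$$

## 5 The Plug-In Estimates

PROOF OF THEOREM 2. *The upper bound.* Fix $P\in\mathcal D$ and $0<\eta<1/2$. Choose $I\ge K$ with $\sum_{i>I}c_i(p(i))\le\eta\delta$. The symbols $i\le I$ contribute $O_P(n^{-1/2})$, by the Lipschitz assumption.

For $i>I$ we have $p(i)\le\min\{d_i,1/2\}$. By concavity and Markov's inequality, with probability at least $1-\eta$ we also have $p_n(i)\le d_i$ for all $i>I$. It therefore suffices to bound

$$\sum_{i>I}[g_i(p_n(i))-g_i(p(i))].$$

Its mean is at most $\sum_iJ_i(p(i),n)$ in absolute value. By Lemmas 1 and 2(i), this is at most $C(V_n+B_n^0)(1+c(P))$.

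Let $\sigma_i^2=\mathbf{Var}\,g_i(p_n(i))$. Lemma 2(iii) gives $\sum_i\sigma_i^2\le CV_n^2(1+c(P))$. The maximal correlation between $n$ independent copies of a pair of variables equals that of a single pair [17]. Apply this to the indicators of $\{X_1=i\}$ and $\{X_1=j\}$. For distinct $i,j>I$, the covariance of the corresponding terms is then at most $2\sqrt{p(i)p(j)}\,\sigma_i\sigma_j$. By Cauchy–Schwarz, the variance of the sum is at most $3\sum_i\sigma_i^2$. This proves (2).

*The converse.* Suppose the plug-in estimate attains $\{a_n\}$. Steps 1–3 of Section 4 give a cutoff satisfying (8), with $V_n\le Ca_n$.

Let $x\in\mathcal T$ with $c(x)\le\delta/100$. Under $P_x$, the symbols $i\le K$ contribute at most $Cn^{-1/2}$ to the error with probability at least $99/100$. With probability at least $99/100$ we also have $p_n(i)\le d_i$ for all $i>K$. Passing to Poisson counts as in Step 2, we find that $\sum_i g_i(N_i/n)$ is within $Ca_n$ of $G(x)$ with probability at least $9/10$. Its variance is at most $Ca_n^2$ by Lemma 2(iii). Hence its mean is within $C'a_n$ of $G(x)$.

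Write $\Pi_mg(y)=\mathbf Eg(N/m)$, where $N$ is Poisson with mean $\mu=my$. Separating coordinates by sign and using Lemmas 1 and 2(i), we obtain for each $m$ a system of weights with

$$|g_i-\Pi_mg_i|\le Ca_mw_i.\tag{11}$$

Differentiation gives

$$y(\Pi_mg)''(y)=y^{-1}\mathbf E\{g(N/m)\rho(N)\},\qquad\rho(N)=(N-\mu)^2-N.$$

For $N\ge1$ we have $\rho(N)+2\mu=(N-1-\mu)^2+(N-1)\ge0$, and $\rho(0)\ge0$. Also $\mathbf E\rho=\mathbf E\{N\rho\}=0$ and $\mathbf E\{N^2\rho\}=2\mu^2$. So $1+\rho/(2\mu)$ is a probability density with respect to the Poisson law, and under it $N/m$ has mean $y$ and variance $2y/m$. Therefore

$$|y(\Pi_mg_i)''(y)|\le2m\,[J_i(y,m/2)+J_i(y,m)]\le6mJ_i(y,m).\tag{12}$$

Let $L_n$ be the infimum of the numbers $L$ for which some system of weights satisfies $J_i(\cdot,n)\le Lw_i$ for all $i$. It is nonincreasing in $n$, and finite by Lemmas 2(ii) and 4. From (11), (12) and Lemma 4,

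$$L_n\le Ca_m+12\,(m/n)\,L_m .$$

With $n=576m$ we have $a_m\le24a_n$, and so

$$L_n/a_n\le24C+\tfrac12L_m/a_m .$$

Thus $L_n=O(a_n)$ along the powers of $576$, and then for all $n$ by monotonicity. Since $B_n^0\le2L_n$, the proof is complete. □

## 6 Examples

In all three examples the $f_i$ are locally Lipschitz on $(0,1]$ and $|g_i|\le Cc_i$. Piecewise continuity is therefore automatic, and $V_n,B_n,B_n^0$ are finite. We use the bound $\sum_i|x_i-y_i|\le2\|\sqrt x-\sqrt y\|_2$, valid on $\mathcal T$.

### 6.1 Symmetric functionals

**Corollary 2** *Let $f$ be continuous on $[0,1]$ and locally Lipschitz on $(0,1]$, with $f(x)=O(x)$. Let $0<\beta\le1/2$ and $\lambda(x)=\log(e+1/x)$. The rate $n^{-\beta}$ is universal for $\sum_i f(p(i))$ on the class of all distributions if and only if*

$$|f(x+h)-2f(x)+f(x-h)|\le Cx^{1-\beta}h^{2\beta}\lambda(x)^\beta,\qquad0<h\le x\le1/2,\tag{13}$$

*and, in the case $\beta=1/2$, $f$ is Lipschitz on $[0,1]$. The plug-in estimate attains $n^{-\beta}$ if and only if the same holds with $\lambda\equiv1$.*

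For instance, $f(x)=x^{3/2}\log^\gamma(e/x)$ admits root-$n$ estimation exactly when $\gamma\le1/2$. The plug-in estimate achieves it exactly when $\gamma\le0$.

PROOF. We treat both choices of $\lambda$ together. For $x$ bounded away from zero, (13) follows from the hypotheses.

*Necessity.* Let $x\le\delta/2$. Use $\lfloor\delta/x\rfloor$ coordinates equal to $x$, with $\ell_i=\lambda(x)$, $n=\lfloor x/(h^2\lambda(x))\rfloor$, and $\xi=x\pm h$ with equal probabilities. The bound on $B_n$, or on $B_n^0$ when $\lambda\equiv1$, gives (13).

If $\beta=1/2$, move $\lfloor\delta/y\rfloor$ coordinates from $x$ to $y$, where $x<y\le\delta$. The bound on $V_n$ gives $|f(y)-f(x)|\le C\sqrt y(\sqrt y-\sqrt x)\le C(y-x)$.

*Sufficiency.* Take $K=0$ and $\delta=1$. Then $g=g_i$ satisfies (13) for all $0<h\le x$. On an interval of length $L$ contained in $[0,y]$, it differs from its chord by at most $Cy^{1-\beta}L^{2\beta}\lambda(y)^\beta$. To see this, take a second difference centered at a point of maximal deviation and reaching the nearer endpoint. We claim that

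$$J(g;x,m)\le Cx\,(\Lambda/m)^\beta,\qquad\Lambda=\lambda(\max\{x,1/m\}).\tag{14}$$

If $x\ge1/m$, put $h=\sqrt{x/m}$ and $M=x(\lambda(x)/m)^\beta$. On $[x-2^sh,x+2^sh]\cap[0,\infty)$ the deviation from the chord is at most $C2^{s(1+\beta)}M$. Comparing successive chords shows that $g(y)$ differs from the first chord by at most $CM(1+(y-x)^2/h^2)$. This gives (14).

If $x<1/m$, the chord bound on $[0,y]$ shows that $g(z)/z$ varies by at most $C(y\lambda(y))^\beta$ on $[y/2,y]$. Summing over dyadic intervals gives a limit $u_0$ at zero, with

$$|g(y)-u_0y|\le Cy(y\lambda(y))^\beta\le Cy(1+my)(\Lambda/m)^\beta .$$

Since $\mathbf E\{\xi(1+m\xi)\}\le3x$, (14) follows again.

For $\lambda\equiv1$, (14) gives $B_n^0=O(n^{-\beta})$. For logarithmic $\lambda$ we must bound $\sum_ix_i(\Lambda_i/\ell_i)^\beta$, where $\Lambda_i$ corresponds to $m=n\ell_i$. Terms with $\ell_i\ge\Lambda_i/2$ sum to at most $2$. For the others $\max\{x_i,1/n\}\le\Lambda_ie^{-\Lambda_i}$, so

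$$x_i\Lambda_i^\beta\le\min\{1,nx_i\}\Lambda_i^2e^{-\Lambda_i}\le C\min\{1,nx_i\}e^{-\ell_i}.$$

The Kraft inequality now gives $B_n=O(n^{-\beta})$.

For $\beta=1/2$, the Lipschitz condition bounds $V_n$. For $\beta<1/2$ we use Marchaud's inequality [6, Chapter 2]. For the moduli of smoothness on $[0,y]$ it reads

$$\omega_1(h)\le Ch\Big[\int_h^y\omega_2(t)t^{-2}dt+y^{-1}\max_{[0,y]}|f|\Big].$$

For $x<y\le1$ this gives $|f(y)-f(x)|\le C(y-x)+Cy^{1-\beta}(\sqrt y-\sqrt x)^{2\beta}$. Hölder's inequality yields $V_n=O(n^{-\beta})$. □

### 6.2 Distance to a known distribution

**Corollary 3** *Let $Q$ be any distribution, labeled so that $q(1)\ge q(2)\ge\cdots$, and put*

$$r_n=\sum_i\min\Big\{q(i),\ \sqrt{\frac{q(i)}{n\log(i+1)}}\Big\}.$$

*A rate $\{a_n\}$ is universal for $\|P-Q\|_1$ on the class of all distributions if and only if $r_n=O(a_n)$. The plug-in estimate attains it if and only if the same holds with $\log(i+1)$ deleted.*

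The sequence $\{r_n\}$ is itself a rate, so it is the optimal one. The minimax result of [10] has $\log n$ in place of $\log(i+1)$, under growth conditions linking $n$ and $Q$.

PROOF. Since $\|P-Q\|_1=2-2\sum_i\min\{p(i),q(i)\}$, take $f_i(x)=\min\{x,q(i)\}$. Then $V_n\le2n^{-1/2}$.

For necessity, enlarge $K$ until $\sum_{i>K}q(i)\le\delta$. The choice $\xi=q(i)\pm h$ gives $J_i(q(i),m)\ge\frac12\min\{q(i),\sqrt{q(i)/m}\}$. Take $\ell_i=2\log(i+1)$ for $B_n$, and $m=n$ for $B_n^0$. The first $K$ terms of either series are $O(n^{-1/2})$.

For sufficiency take $K=0$ and $\delta=1$. We have

$$J_i(x,m)\le\min\{x,\ q(i),\ \sqrt{2q(i)/m}\}.$$

The first two bounds follow from concavity. For the third, use the Lipschitz property when $x\le2q(i)$. When $x>2q(i)$, Chebyshev's inequality bounds $J_i$ by $\min\{q(i),2/m\}$. This settles the plug-in case.

For $B_n$, consider the block $2^j\le i<2^{j+1}$ and write $\bar q=q(2^j)$. Its contribution is at most $2^j\bar q$. Symbols with $\ell_i\ge(j+1)/4$ contribute at most $C2^j\sqrt{\bar q/(n(j+1))}$. The remaining symbols satisfy

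$$\sum\min\{1,nx_i\}\le e^{(j+1)/4},\qquad J_i(x_i,n)\le\sqrt{2\bar q/n}\,\min\{1,nx_i\}^{1/2}.$$

By Cauchy–Schwarz they contribute at most $\sqrt{2\bar q/n}\,2^{j/2}e^{(j+1)/8}$, which obeys the same bound. Summing over the blocks and using the monotonicity of $Q$ gives $B_n\le Cr_n$. □

### 6.3 Entropy

**Corollary 4** *Let $F$ be the entropy and let $\{a_n\}$ be a rate.*

*(a) On the class $\mathbf E\log^r(1/p(X_1))<\infty$, $r\ge1$, the rate is universal if and only if $(\log n)^{1-r}=O(a_n)$.*

*(b) On the class $\sum_ip(i)^s<\infty$, $0<s<1$, it is universal if and only if $(n\log n)^{s-1}=O(a_n)$. The plug-in estimate attains it if and only if $n^{s-1}=O(a_n)$.*

The case $r=1$ recovers the slow-rate theorem of [1]. Logarithmic lower bounds under information moments were found by Wyner and Foster [19], and minimax versions appear in [5]. Part (b) with $s>1/2$ shows that Corollary 1 is sharp.

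PROOF. Take $c_i(x)=x\log^r(e^r+1/x)$ in (a) and $c_i(x)=x+x^s$ in (b). For $f(y)=-y\log y$, Jensen's inequality under the size-biased law of $\xi$ gives

$$J(f;x,m)=x\log\Big(1+\frac1{mx}\Big),$$

with the supremum attained by $\xi\in\{0,x+1/m\}$. Replacing $f$ by $g_i$ changes this by $O(x/m)$ when $x\le d_i/2$. At most two coordinates of a vector in $\mathcal T$ exceed $d_i/2$, and Lemma 2(i) covers those.

For the lower bounds on $B_n$, use $\lfloor\delta/c_i(x)\rfloor$ equal coordinates and $\ell_i=\log n$, with $x=n^{-2}$ in (a) and $x=1/(n\log n)$ in (b). For $B_n^0$ in (b), use $x=1/n$.

For the upper bounds, note that $|f(y)-f(x)|\le(y-x)\log(e/y)$ for $x<y\le1$.

In (a), both $f(x)$ and $J(f;x,n)$ are at most $C(\log n)^{1-r}c_i(x)$ when $x\le n^{-1/2}$. The other coordinates contribute $O(n^{-1/2}\log n)$ to $V_n+B_n^0$.

In (b), Cauchy–Schwarz gives $V_n=O(n^{-1/2})$. The inequality $J(f;x,m)\le Cx^sm^{s-1}$ bounds $B_n^0$, and also the part of $B_n$ with $\ell_i\ge(s/2)\log n$. The remaining coordinates satisfy

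$$\sum\min\{1,nx_i\}\le n^{s/2},\qquad J(f;x_i,n)\le Cn^{-1}\min\{1,nx_i\}^{1/2}(nx_i)^{s/2}.$$

By Cauchy–Schwarz they contribute only $O(n^{3s/4-1})$. □

## Appendix

PROOF OF LEMMA 1. We may assume $L>0$. Take any finite family $(\theta_i)$. Put each index with $b_i(\theta_i)>\eta/2$ in a group of its own. Pack the others greedily into groups whose totals lie in $(\eta/2,\eta]$, with at most one smaller group left over. Each group contributes at most $L$, so

$$\sum_ih_i(\theta_i)\le L\Big[1+\frac2\eta\sum_ib_i(\theta_i)\Big].$$

Hence the numbers $u_i=\sup_\theta\,[h_i(\theta)/L-2b_i(\theta)/\eta]^+$ sum to at most one. □

PROOF OF LEMMA 2. (i) Truncate $x$ and $y$ at $d_i$, and cut the segment from $\sqrt x$ to $\sqrt y$ into pieces of length at most $n^{-1/2}$. For the second assertion use $\mathbf E\{(\sqrt\xi-\sqrt x)^2\}\le\mathbf{Var}(\xi)/x$.

(ii) Compare $x\in\mathcal T$ with the zero vector and apply Lemma 1.

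(iii) Let $t(x,y)=1+\sqrt n\,|\sqrt x-\sqrt y|$, and put

$$h_i(x,y)=\frac{(g_i(x)-g_i(y))^2}{t(x,y)^2},\qquad b_i(x,y)=c_i(\max\{x,y\}).$$

By (i), $h_i\le V_n^2$. Consider finitely many pairs with $\sum b_i\le\delta$ and all $h_i>0$, and set $s_i=(h_i/\sum_jh_j)^{1/2}$. Cut the segment from $\sqrt{x_i}$ to $\sqrt{y_i}$ into $\lceil t(x_i,y_i)/s_i\rceil$ equal pieces.

Each piece has length at most $s_i/\sqrt n$, and across one of them $g_i$ changes by at least $s_i\sqrt{h_i}/2$. The squared endpoints of these pieces form two vectors allowed in the definition of $V_n$. Thus $\sum_ih_i\le4V_n^2$, and Lemma 1 gives

$$(g_i(x)-g_i(y))^2\le CV_n^2\,[1+n(\sqrt x-\sqrt y)^2]\,w_i(\max\{x,y\}).$$

Finally, $w_i(\max\{x,y\})\le w_i(x)(x+y)/x$ and $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$. □

PROOF OF LEMMA 3. Fix a real radial Schwartz function $k$ on $\mathbb R^4$ whose Fourier transform $\widehat k(\tau)=\int k(v)e^{-\mathrm i\tau\cdot v}dv$ equals $1$ for $|\tau|\le1$ and $0$ for $|\tau|\ge2$. For any function $h$ on $\mathbb R^4$ write $h_m(v)=m^2h(\sqrt m\,v)$. Define

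$$U_\varphi(z)=\frac{\varphi(|z|^2)}{|z|^2},\qquad S_m\varphi(|z|^2)=|z|^2\,(k_m*U_\varphi)(z).$$

The function $U_\varphi$ is bounded by a multiple of $1+|z|^{-2}$. Hence $k_m*U_\varphi$ is bounded and radial, and it is entire because its spectrum is compact. Its restriction to a coordinate axis is even, so $S_m\varphi$ is entire and belongs to $\mathcal C$.

Let $x=|z|^2>0$, let $\theta$ be uniform on the unit sphere, and put $Y=|z+r\theta|^2$. Since $|z|^{-2}$ is the Newtonian kernel in $\mathbb R^4$, Newton's theorem gives

$$\mathbf E\{x/Y\}=\min\{1,x/r^2\}.$$

We can therefore define a random variable $\xi_r$ with law $(x/y)\mathbf P\{Y\in dy\}$ on $(0,\infty)$ and its remaining mass at zero. Since $\mathbf EY=x+r^2$,

$$\mathbf E\xi_r=x,\qquad\mathbf{Var}\,\xi_r=xr^2,\qquad\mathbf P\{\xi_r>0\}=\min\{1,x/r^2\}.\tag{15}$$

For every integrable radial $h$, polar coordinates give

$$x\,(h_m*U_\varphi)(z)=\int\mathbf E\varphi(\xi_{|v|/\sqrt m})\,h(v)\,dv.\tag{16}$$

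In particular, if $|\varphi|\le w$ with $w$ concave, the left side is at most $\|h\|_1w(x)$ in absolute value.

(i) Let $\kappa=\int k^+=1+\int k^-$. Let $\xi^-$ be the mixture of the variables $\xi_{|v|/\sqrt m}$ with density $k^+/\kappa$. Let $\xi^+$ be their mixture with density $k^-/\kappa$, completed by mass $1/\kappa$ at $x$. The claims follow from (15), (16) and (1).

(ii) The first claim follows from $k_{m'}*k_m=k_m$. In four dimensions $\Delta U_\varphi(z)=4\varphi''(|z|^2)$ for smooth $\varphi$ and $z\ne0$. Therefore

$$x(S_m\varphi)''(x)=\frac m4\,x\,\big((\Delta k)_m*U_\varphi\big)(z),$$

and (16) applies.

(iii) By scaling, take $n=1$. The function

$$\Psi(\zeta)=e^{-\zeta}\sum_j\psi(j)\frac{\zeta^j}{j!}-\psi(0)$$

is entire and vanishes at zero. Using the maximum principle for $|\zeta|\le1$,

$$|\Psi(\zeta)/\zeta|\le Ce^{|\zeta|-\mathrm{Re}\,\zeta}/\max\{1,|\zeta|\}.$$

Let $z\in\mathbb R^4$, $b\in\mathbb C^4$ and $\zeta=\sum_j(z_j+b_j)^2$. Then $|\zeta|-\mathrm{Re}\,\zeta\le2|b|^2$ and $|z|^2\le2|\zeta|+2|b|^2$. So $U=U_\Psi$ satisfies

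$$|U(z+b)|\le Ce^{3|b|^2}W(z),\qquad W(z)=\min\{1,|z|^{-2}\}.$$

Cauchy's estimates on a polydisc of radius $\sqrt j$ give $|\Delta^jU|\le(Cj)^jW$ for all $j\ge1$.

Let $\chi^0$ have the smooth, compactly supported Fourier transform $(\widehat k(\tau)-\widehat k(2\tau))/|\tau|^2$. Then $\chi=\sum_{s\ge0}4^{-s}\chi^0_{4^s}$ is radial and integrable, and telescoping gives

$$m^{-1}\chi_m*(-\Delta U)=U-k_{m/4}*U.$$

Since $k_m*k_{m/4}=k_{m/4}$, iteration yields

$$U-k_m*U=R-k_m*R,\qquad R=m^{-j}\chi_m^{*j}*(-\Delta)^jU.$$

By (16) applied to the concave function $\min\{1,y\}$, we have $|h|*W\le\|h\|_1W$ for every integrable radial $h$. Hence

$$|U-k_m*U|\le(1+\|k\|_1)(C_1j/m)^j\,W$$

with an absolute constant $C_1$. Take $m=A\ell$ and $j=\lceil\ell\rceil\le2\ell$. For a large absolute $A$, the coefficient of $W$ is at most $e^{-\ell}$. Multiplication by $x$ proves (iii).

(iv) Let $Z$ be a circular complex Gaussian variable with $\mathbf E|Z|^2=1$, and put $\zeta=x+\sqrt{x/n}\,Z$. For a real polynomial $\Phi$,

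$$\mathbf E\Phi^*(N)=\Phi(x),\qquad\mathbf E\{\Phi^*(N)^2\}=\mathbf E|\Phi(\zeta)|^2.\tag{17}$$

This follows by comparing coefficients in

$$\mathbf E\{(1+s/n)^N(1+t/n)^N\}=e^{x(s+t)+xst/n}=\mathbf Ee^{s\zeta+t\bar\zeta}.$$

For $\Phi=S_m\varphi$, the bound obtained below shows that $\Phi$ has order at most $1/2$. Its Taylor polynomials then converge in $L^2$ at $\zeta$, so (17) holds for $\Phi$ as well.

Let $e$ be a coordinate vector. For complex $t$, the Fourier transform of $k(te-\cdot)$ is supported in the ball of radius $2$. Its derivatives up to order $10$ are bounded by $C(1+|t|)^{10}e^{2|t|}$. Therefore

$$|k(te-v)|\le Ce^{3|t|}(1+|v|)^{-10}.$$

Choose $\sqrt\zeta$ with nonnegative real part, so that $|\sqrt\zeta-\sqrt x|\le|Z|/\sqrt n$. Let $\xi$ be the mixture of the $\xi_{|v|/\sqrt m}$ with density proportional to $(1+|v|)^{-10}$. Evaluating $k_m*U_\varphi$ at $\sqrt\zeta\,e$ and using (16) gives

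$$|\Phi(\zeta)|\le C\Big(1+\frac{|Z|}{\sqrt{nx}}\Big)e^{3\sqrt{m/n}\,|Z|}\;\mathbf E|\varphi(\xi)|.$$

By (15), $\xi$ has mean $x$ and variance at most $Cx/m$, and $\mathbf P\{\xi>0\}\le\min\{1,Cmx\}$. The last bound uses the local integrability of $|v|^{-2}$. Since $\varphi(0)=0$, Cauchy–Schwarz and (17) give

$$\mathbf E\{\Phi^*(N)^2\}\le Ce^{Cm/n}\Big(1+\frac1{nx}\Big)\min\{1,Cmx\}\,\mathbf E\{\varphi(\xi)^2\}\le e^{C_0m/n}\,\mathbf E\{\varphi(\xi)^2\}.\qquad\square$$

PROOF OF LEMMA 4. The first assertion follows from (3). For the second, take $x>0$. By (3), $|\varphi''(y)|\le w(x)(1/y+1/x)$. Thus both functions

$$w(x)\Big[y\log\frac yx+\frac{y^2}{2x}\Big]\pm\varphi(y)$$

are convex. Jensen's inequality and the bound $\mathbf E\{\xi\log(\xi/x)\}\le\mathbf{Var}(\xi)/x$ give $|\mathbf E\varphi(\xi)-\varphi(x)|\le\frac32w(x)/m$. □
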